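# Deciding the Precision of DUCK Bounds Propagation Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The DUCK calculus of Thöne, Güntzer and Kießling propagates bounds on conditional probabilities by local inference rules. Its authors ask for a static analysis that recognizes when local deduction falls short of the precise bounds. We show that deciding this for a given rule base and query is EXPTIME-hard, even on instances whose precise bounds can be computed in polynomial time. The same holds for every sound extension of the calculus with a bounded number of premises per inference, even if it uses arbitrary Boolean events and independences. For each bound on the number of premises, we also construct a rule base on which every such calculus yields only $[0,1]$ for a query whose precise answer is a single point. On other rule bases DUCK finds the precise answer, but every such calculus needs exponentially many rounds to obtain any nontrivial bound.

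## 1 Introduction

Bounds on probabilities can be deduced globally, by linear programming, or locally, by iterating inference rules. Thöne, Güntzer and Kießling [TGK 92] propose a division of labor. Their DUCK calculus, strengthened by precise chaining theorems, is evaluated bottom-up, and global optimization is reserved for the cases in which it is imprecise. Their paper closes with the problem of detecting these cases by a static analysis.

The closest known limitation is due to Lukasiewicz [Luk 98, Luk 99a]. He shows that no calculus with boundedly many probabilistic premises is complete when events are conjunctions of *unnegated* variables. His example sums the probabilities of many disjoint events, and his language cannot store the partial sums. He points out that this argument fails for arbitrary Boolean events. It also fails for DUCK, where a conjunction of complements stores a partial sum. For Boolean events, Haddawy and Frisch [HaFr 87] had asked whether their interval rules can be extended to a complete system.

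The known complexity results concern the precise bounds themselves. Computing them is NP-hard already for rules between single variables [Luk 99b]. Entailment is in coNP without independences and in PSPACE with them [FHM 90]. One might expect it to be no harder to find out what a local calculus delivers.

We show that this task is EXPTIME-hard. Five DUCK inference rules can carry out an exponential-time computation. We arrange that they reach the precise answer if the computation accepts, and that otherwise no sound calculus with boundedly many premises obtains any nontrivial bound. The precise answer is the same in both cases. Thus no exact static analysis runs in polynomial time, and adding further chaining theorems of fixed size cannot change this. We also obtain a negative answer to the question of [HaFr 87] for systems with boundedly many premises.

Related phenomena are known elsewhere. Conditional independence has no finite characterization [Stu 92], fixpoints of integer bound propagation are NP-hard [BKNV 11], and strong $k$-consistency is EXPTIME-complete when $k$ is part of the input [KoPa 03]. Our construction borrows the generation problem of [JoLa 76], computation by moving non-conflicting tokens [HeDe 05], computing and uncomputing [Ben 73], and the superimposed codes of [KaSi 64].

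Section 2 defines local calculi. Section 3 states and proves the main theorem and draws its consequences. Section 4 lists what remains open.

## 2 Local Calculi for Uncertain Inference

### 2.1 Statements and Derivations

An *event* is a Boolean combination of propositional variables. A *conjunctive event* is a nonempty conjunction of literals, identified with its set of literals.

**Definition 2.1 (Statements, after [TGK 92])**
A distribution $P$ satisfies the *uncertain rule* $A\xrightarrow{x_1,x_2}B$, where $0\le x_1\le x_2\le1$, if $P(A)>0$ and $x_1\le P(B|A)\le x_2$. We write $A\xrightarrow{x}B$ if $x_1=x_2=x$. It satisfies the *independence* $I(A,B,C)$ if $P(AB)>0$ and $P(C|AB)=P(C|B)$.

A *rule base* $\mathcal R$ is a finite set of such statements. Its *precise bounds* for $P(B|A)$ are the infimum and supremum of this quantity over the models of $\mathcal R$.

**Definition 2.2 ($k$-local calculus)**
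A *$k$-local calculus* is any set of sound inferences, each leading from at most $k$ statements to one statement. An inference is *sound* if every distribution that satisfies its premises satisfies its conclusion. In a derivation from $\mathcal R$, members of $\mathcal R$ have *depth* 0, and a conclusion has depth at most $t+1$ if its premises have depth at most $t$.

Depth counts rounds of bottom-up evaluation. The definition is generous: events may involve all variables, numerical side conditions are free, and the set of inferences need not be computable. DUCK together with all chaining theorems of [TGK 92] is 5-local, if a bidirectional rule is counted as two premises.

### 2.2 The Core of DUCK

We use only the following instances of DUCK inference rules, numbered as in [TGK 92]. We call them the *core*. Here $A,B,C$ are conjunctive events and $F$ is a literal.

- (I1a) $\{A\xrightarrow{x}FC,\ A\xrightarrow{x'}\overline FC\}\vdash A\xrightarrow{x+x'}C$
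- (I3) $\{A\xrightarrow{x}B,\ A\xrightarrow{0}BC\}\vdash AB\xrightarrow{0}C$, if $x>0$
- (I6a) $\{A\xrightarrow{0}B\}\vdash A\xrightarrow{0}BC$, if $A\ne C$
- (I8) $\{A\xrightarrow{x}C,\ A\xrightarrow{x'}FC\}\vdash A\xrightarrow{x-x'}\overline FC$
- (I10) $\{B\xrightarrow{0}A,\ A\xrightarrow{x_1,x_2}B\}\vdash A\xrightarrow{0}B$

**Example (Exchange)**
Among five worlds, let $\{1,2\}$, $\{3,4\}$ and $\{2,4\}$ have probabilities $.3$, $.6$ and $.5$. Adding the first two sets and subtracting the third gives $P(\{1,3\})=.4$. World 2 has been exchanged for world 3, although the probability of neither is determined.

Linear programming can combine such equations freely. With (I1a) and (I8), every intermediate result must be a set. We use this restriction to make a deduction follow a computation.

## 3 Limits of Local Deduction

### 3.1 The Gap Theorem

**Definition 3.1 (Generation problem)**
An instance consists of Boolean circuits for operations $\varphi_1,\dots,\varphi_s:\{0,1\}^d\times\{0,1\}^d\to\{0,1\}^d$ and a target $\tau\in\{0,1\}^d$ other than the zero string $0$. Elements of $\{0,1\}^d$ are called *facts*. Put
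$$\Gamma_0=\{0\},\qquad \Gamma_{t+1}=\Gamma_t\cup\{\varphi_j(a,b): a,b\in\Gamma_t,\ 1\le j\le s\}.$$
The target is *generated* if it lies in some $\Gamma_t$.

Deciding whether the target is generated is EXPTIME-hard. Indeed, EXPTIME equals alternating polynomial space [CKS 81]. Take an alternating machine with two successors per non-halting configuration and a unique accepting halting configuration, encoded as $0$. Let $\varphi_j(a,b)$ be the $j$-th predecessor of $a$, provided it exists and either is existential or has both successors in $\{a,b\}$. Otherwise let $\varphi_j(a,b)=0$. The initial configuration is generated exactly if the machine accepts.

**Theorem 3.2 (Gap theorem)**
*From a generation instance and an integer $k\ge2$ in unary, one can construct in polynomial time a consistent rule base $\mathcal R$, variables $T,E,Y,Z$ and a rational $\rho$ with the following properties. Apart from $E\xrightarrow{0,1}TZ$, every member of $\mathcal R$ has the form $T\xrightarrow{x}C$, with $C$ a conjunction of at most three literals. Moreover:*

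*(a) $\mathcal R$ entails $E\xrightarrow{0}TZ$ and $T\xrightarrow{\rho}Y$. The precise bounds for $P(C|T)$, for any event $C$ over the variables of $\mathcal R$, are given by linear programs of polynomial size.*

*(b) If $\tau$ is generated, the core derives both rules in (a).*

*(c) There is $\eta>0$, depending only on $\mathcal R$, such that the following holds for every $k$-local calculus and every $t$ with $\tau\notin\Gamma_{t+1}$:*

- *every rule $E\xrightarrow{x_1,x_2}TZ$ derived at depth at most $t$ has $[x_1,x_2]=[0,1]$;*
- *every rule $T\xrightarrow{x_1,x_2}Y$ derived at depth at most $t$ has $x_1\le\rho-\eta$ and $x_2\ge\rho+\eta$.*

If $\tau$ is not generated, (c) applies to all derivations.

### 3.2 The Rule Base

**Code.** Choose a prime $q$ with $4d(k+1)\le q\le8d(k+1)$. For a fact $a=(a_0,\dots,a_{d-1})$, let $\hat a(i)=\sum_j a_ji^j$ for $i\in\mathbb F_q$. The codewords $\hat a$ of distinct facts agree in at most $d-1$ positions, and $\hat0$ is the zero word.

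**Registers.** We define *tokens*, most of which are grouped into *cells*. There are three registers $r\in\mathbb Z_3$. Register $r$ has a cell for every $i\in\mathbb F_q$, consisting of the tokens $(r,i,\sigma)$ with $\sigma\in\mathbb F_q$. Put
$$K_r(a)=\{(r,i,\hat a(i)):i\in\mathbb F_q\}.$$

**Switches and checkers.** The tokens outside cells are the *hold switches* $g_r$ and the *write switches* $h_{r,j}$, for $r\in\mathbb Z_3$ and $1\le j\le s$. Each switch has its own *checker*. This is a polynomial-size circuit of fan-in at most two, which reads register symbols in binary.

- The checker of $g_r$ reads register $r$ and accepts iff it spells the codeword of a fact.
- The checker of $h_{r,j}$ reads registers $r+1$ and $r+2$. It accepts iff they spell $\hat a$ and $\hat b$ for facts $a,b\ne\tau$. In that case its output gates spell the codeword of $\varphi_j(a,b)$.

Every gate, including the input gates, has a cell. Its tokens are a *blank* and the *rows* of the gate's truth table. A row assigns bits to the gate and its immediate predecessors. An input gate has the rows 0 and 1. *Module* $r$ consists of the cells of register $r$ and of the checkers of $g_r,h_{r,1},\dots,h_{r,s}$.

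**Conflicts.** The following pairs of tokens are *conflicts*:

- (C1) two rows in different cells of one checker that assign different bits to the same gate;
- (C2) a row of an input gate and a token of the register cell it reads, if they disagree on the bit read;
- (C3) a switch together with a blank of its checker, or with a row assigning 0 to its checker's accept gate;
- (C4) a row of an output gate of the checker of $h_{r,j}$ for position $i$, and a token $(r,i,\sigma)$ with $\sigma\neq0$, if they disagree on that bit.

There is no conflict within a cell or between switches.

**Worlds.** Let $\Omega$ consist of all tokens, all conflicts, an element $w_c$ for every cell $c$, and further elements $w_*,\ell,m_0,m_1,m_2,z,o$. Put $N=|\Omega|$ and $\Omega^-=\Omega\setminus\{z\}$.

For a set $J$ of tokens, let $[J]$ consist of $J$ and all conflicts that have a member in $J$. If $J$ is conflict-free, $[J]$ is the disjoint union of the sets $[\alpha]$, $\alpha\in J$.

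For a fact $a$, put $H_r(a)=\{m_r\}\cup[J]$, where $J$ consists of

- the switch $g_r$ and the tokens $K_r(a)$,
- the rows describing the run of the checker of $g_r$ on $\hat a$, and
- all blanks of the checkers of $h_{r,1},\dots,h_{r,s}$.

This $J$ is conflict-free. The *given sets* are:

- $X_\alpha=[\alpha]\cup\{w_c,\ell\}$, for each cell $c$ and token $\alpha\in c$;
- $X_g=[\{g_0,g_1,g_2\}]\cup\{w_*,\ell\}$, and $X_h=[h]\cup\{w_*,\ell\}$ for each write switch $h$;
- $H_0(0)$, $H_1(0)$, $H_2(0)$ and $X^*=H_0(\tau)\cup\{z\}$.

Call a token *idle for $r$* if it is $g_r$, belongs to register $r$ or the checker of $g_r$, or is a blank of the checker of some $h_{r,j}$. Let $U_r=\{m_r\}\cup[\text{tokens idle for }r]$. No conflict joins idle tokens for different $r$. Hence $U_0,U_1,U_2$ are disjoint, and $H_r(a)\subseteq U_r$.

**Variables.** Fix a linear order on $\Omega$. The *named sets* are the singletons, the nonempty initial segments, the given sets, $U_0,U_1,U_2$ and $H_1(\tau)$. We use a variable $V_X$ for each named set $X$, and one more variable $T$. Put
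$$E=V_{\{z\}},\qquad Z=V_{X^*},\qquad Y=V_{H_1(\tau)}.$$
In the world $\omega\in\Omega$, $T$ is true, and $V_X$ is true iff $\omega\in X$. There is one additional world $y\notin\Omega$, in which only $E$ is true. Any other variable that a calculus may introduce is false in all these worlds.

**Probabilities.** Number the worlds of $\Omega^-\cup\{y\}$ from 1 to $N$, and let $M=2N+1$. Give world $i$ the weight $M^{2N^2i+i^2}$, and give $z$ the weight 0. Scale the weights so that $\Omega$ has mass 1. Call this measure $p^+$, and its restriction to $\Omega$ $p$. Statements are invariant under scaling, so we apply them to unnormalized measures too. The weights have polynomially many bits and satisfy two properties.

- (W1) If $\emptyset\ne S\subsetneq S'\subseteq\Omega^-$, then $p(S)/p(S')$ is not a quotient of two integers of absolute value at most $N$.
- (W2) If $S_1,\dots,S_4$ are pairwise disjoint and $p^+(S_1)p^+(S_4)=p^+(S_2)p^+(S_3)$, then both products are zero.

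For (W1), such a quotient would give a nontrivial relation among distinct powers of $M$, with integer coefficients of absolute value at most $2N<M$. This is impossible. For (W2), the exponent $2N^2(i+j)+i^2+j^2$ determines $\{i,j\}$. So, before scaling, the two products are sums of distinct powers of $M$ with no power in common.

**Rules.** The rule base $\mathcal R$ consists of:

- (R1) $T\xrightarrow{0}C$, for each conjunction $C$ of at most three literals over distinct variables $V_X$ that is false throughout $\Omega$;
- (R2) $T\xrightarrow{p(X)}V_X$, for each given set $X$;
- (R3) $E\xrightarrow{0,1}TZ$.

The measure $p^+$ satisfies $\mathcal R$, so $\mathcal R$ is consistent. Put $\rho=p(H_1(\tau))$.

**Proof of Theorem 3.2(a).**
Consider an assignment to the $V_X$ that satisfies none of the conjunctions in (R1). It makes $V_\Omega$ true. Take the shortest initial segment whose variable is true, and let $\omega$ be its last element. Then (R1) forces $V_{\{\omega\}}$ to be true, and hence forces each $V_X$ to be true iff $\omega\in X$. So the assignment is a world of $\Omega$.

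The possible distributions $P(\cdot|T)$ are therefore the distributions on $\Omega$ that agree with $p$ on the given sets. Each of these extends to a model by adding mass at $y$. This yields the linear programs.

The token sets of $H_r(\tau)$ and $H_r(0)$ differ only by replacements within cells. For $\alpha,\alpha'$ in one cell, the indicator vectors satisfy
$$1_{[\alpha']}-1_{[\alpha]}=1_{X_{\alpha'}}-1_{X_\alpha}.$$
Hence $1_{H_r(\tau)}$ is a linear combination of indicators of given sets, and so is $1_{\{z\}}=1_{X^*}-1_{H_0(\tau)}$. Every model thus has $P(Y|T)=\rho$ and $P(E|T)=p(z)=0$. By (R3), $P(E)>0$, and so $P(TZ|E)=0$. ∎

### 3.3 Generation by Local Deduction

In this subsection, conjunctions are over distinct variables $V_X$. The *extension* of a conjunction is the set of worlds of $\Omega$ in which it is true. A nonempty set $S\subsetneq\Omega$ is *known* if the core derives $T\xrightarrow{p(S)}C$ for some $C$ with extension $S$. The given sets are known.

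**Lemma 3.3 (Additivity)**
*(i) If $S$ is known, the core derives $T\xrightarrow{p(S)}C'$ for every $C'$ with extension $S$.*

*(ii) Let $X$ be named and $S\subsetneq\Omega$, with $S\cap X$ and $S\setminus X$ nonempty. If two of $S$, $S\cap X$, $S\setminus X$ are known, so is the third.*

**Proof.** The core derives $T\xrightarrow{0}C$ for every $C$ with empty extension. If $C$ mentions all variables $V_X$, it contains a conjunction from (R1), as shown above, and (I6a) applies. The other cases follow by downward induction with (I1a).

(i) Suppose that adding a new literal $F$ to $D$ does not change the extension. Then $T\xrightarrow{0}\overline FD$ is derivable. So (I8) transfers a point value from $D$ to $FD$, and (I1a) transfers it back. In this way we pass from $C$ to $CC'$ and then to $C'$.

(ii) The conjunction $C$ of all $\overline{V_{\{\omega\}}}$ with $\omega\notin S$ has extension $S$. Apply (i) and then (I1a) or (I8) to $C$, $V_XC$ and $\overline{V_X}C$. ∎

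For a conflict-free set $J$ of tokens, write $\langle J\rangle=\{m_0,m_1,m_2\}\cup[J]$. An *exchange* replaces a token by another token of its cell, or the three hold switches by one write switch, or one write switch by the three hold switches. The incoming tokens must not already be in $J$.

**Lemma 3.4 (Exchange)**
*If $J,J'$ are conflict-free and differ by an exchange, and $\langle J\rangle$ is known, then $\langle J'\rangle$ is known.*

**Proof.** Let $X$ and $X'$ be the given sets of the outgoing and the incoming tokens. These tokens do not conflict with each other, so $J\cup J'$ is conflict-free. Therefore $X'$ is disjoint from $\langle J\rangle$, and $\langle J\rangle\cup X'$ is also the disjoint union of $\langle J'\rangle$ and $X$. Apply Lemma 3.3(ii) twice. ∎

**Proof of Theorem 3.2(b).**
Suppose that $H_{r+1}(a)$ and $H_{r+2}(b)$ are known, where $a,b\neq\tau$. Let $f=\varphi_j(a,b)$. We show that $H_r(f)$ is known.

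By Lemma 3.3(ii), with $U_0,U_1,U_2$ as separating sets, the union $H_r(0)\cup H_{r+1}(a)\cup H_{r+2}(b)$ is known. Perform the following exchanges, treating cells one at a time.

1. Replace the blanks of the checker of $h_{r,j}$ by the rows of its run on $\hat a,\hat b$. No conflict (C4) arises, since register $r$ contains only zeros.
2. Replace the hold switches by $h_{r,j}$.
3. Replace the rows of the checker of $g_r$ by blanks.
4. Change register $r$ from $\hat0$ to $\hat f$. All checkers that read this register are blank, and the new symbols agree with the output gates in (C4).
5. Fill the checker of $g_r$ with the rows of its run on $\hat f$.
6. Replace $h_{r,j}$ by the hold switches.
7. Replace the rows of the checker of $h_{r,j}$ by blanks.

All token sets along the way are conflict-free. By Lemma 3.4, $H_r(f)\cup H_{r+1}(a)\cup H_{r+2}(b)$ is known. Subtracting the last two sets shows that $H_r(f)$ is known.

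Let $t$ be least with $\tau\in\Gamma_t$. Induction along $\Gamma_0,\dots,\Gamma_t$ shows that $H_r(a)$ is known for all $r$ and all $a\in\Gamma_t$. From $H_1(\tau)$ we get $T\xrightarrow{\rho}Y$.

Subtracting $H_0(\tau)$ from $X^*$ shows that $\{z\}$ is known, so the core derives $T\xrightarrow{0}ZE$. Since $p(X^*)>0$, (I3) gives $TZ\xrightarrow{0}E$. Finally (I10) and (R3) give $E\xrightarrow{0}TZ$. ∎

### 3.4 No Local Calculus Has a Shortcut

We first describe the sets whose probability the linear equations could determine. We then show that a set containing the codeword of a fact not yet generated has a world outside any few sets already reached. Moving mass to that world goes unnoticed by the premises of an inference.

**Definition 3.5 (State)**
A *state* is a set $S\subseteq\Omega\setminus\{z,o\}$ whose indicator $v$ satisfies
$$
\begin{aligned}
v(e)&=v(\alpha)+v(\beta) &&\text{for each conflict } e=\{\alpha,\beta\}, &&[1]\\
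\textstyle\sum_{\alpha\in c}v(\alpha)&=v(m_r)+v(w_c) &&\text{for each cell $c$ of module } r, &&[2]\\
v(g_r)+\textstyle\sum_hv(h)&=v(m_r)+v(w_*) &&\text{for each } r, &&[3]\\
v(w_*)+\textstyle\sum_cv(w_c)&=v(\ell). && &&[4]
\end{aligned}
$$
In [3], $h$ ranges over all write switches. Let $\mathcal G_t$ be the family of states $S$ such that $K_r(a)\subseteq S$ implies $a\in\Gamma_t$ or $(r,a)=(0,\tau)$.

The families $\mathcal G_t$ increase with $t$. By inspection, $\mathcal G_0$ contains $\emptyset$ and $X\setminus\{z\}$ for every given set $X$.

**Lemma 3.6 (Uncovered token)**
*Let $a\notin\Gamma_{t+1}$ and $r\in\mathbb Z_3$. Given at most $2k+2$ members of $\mathcal G_t$, there is a token in $K_r(a)$ that lies only in those members that contain all of $K_r(a)$.*

**Proof.** Let $S\in\mathcal G_t$ and $K_r(a)\not\subseteq S$. We show that $|S\cap K_r(a)|\le2d-1$. This suffices, because $(2k+2)(2d-1)<q$.

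By [1], the tokens of $S$ are conflict-free. Call module $i$ *present* if $m_i\in S$. By [2] and [4], after discarding at most one token, $S$ has exactly one token in each cell of a present module and none in the other cells.

If $S$ contains a switch, and the modules of its checker and input registers are present, then (C1)–(C3) force the remaining tokens of that checker to describe an accepting run.

*Case 1: $g_i\in S$ for every present module $i$.* Then register $r$ is empty or spells a codeword, which is not $\hat a$. It shares at most $d-1$ tokens with $K_r(a)$.

*Case 2: $g_i\notin S$ for some present module $i$.* Equation [3] for $i$ gives $\sum_hv(h)=1+v(w_*)$. The other instances of [3] then show that all modules are present. Choose a write switch $h_{r',j}\in S$. Registers $r'+1$ and $r'+2$ spell the codewords of facts $b,b'\ne\tau$. Since $S\in\mathcal G_t$, both facts lie in $\Gamma_t$.

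If $r\ne r'$, we conclude as in Case 1. If $r=r'$, then by (C4) the remaining tokens of register $r$ lie in $K_r(0)\cup K_r(\varphi_j(b,b'))$. Both of these facts are in $\Gamma_{t+1}$ and hence differ from $a$. So at most $2(d-1)$ tokens are shared with $K_r(a)$.

In either case the discarded token adds at most one. ∎

Now fix a derivation from $\mathcal R$ in a $k$-local calculus. A nonnegative measure $\mu$ on $\Omega$ *respects* the rule $A\xrightarrow{x_1,x_2}B$ if
$$x_1\mu(A)\le\mu(AB)\le x_2\mu(A).$$
Here $\mu(A)=0$ is allowed.

**Lemma 3.7 (Transfer)**
*The independences in the derivation can be replaced by uncertain rules so that, in every step, a measure that respects the premises also respects the conclusion.*

**Proof.** Let $\mathcal P$ be the set of measures on $\Omega\cup\{y\}$ that are positive everywhere except possibly at $z$. The measure $p^+\in\mathcal P$ satisfies every statement of the derivation.

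Consider a derived independence $I(A,B,C)$. Its condition $P(AB)>0$ holds at $p^+$ and hence throughout $\mathcal P$. What remains is the equation
$$P(ABC)\,P(\overline AB\overline C)=P(AB\overline C)\,P(\overline ABC).$$
By (W2), each side has a factor whose event contains no world of $\Omega^-\cup\{y\}$. The world $z$ lies in at most one of the four events. So on $\mathcal P$ the equation is either always true or equivalent to $P(z)=0$. Replace the independence by $T\xrightarrow{0,1}E$ or $T\xrightarrow{0}E$, respectively. Every step remains valid on $\mathcal P$.

Let $\mu$ respect the premises of a step. For $\lambda>0$, the measure $\mu+\lambda p^+$ lies in $\mathcal P$ and satisfies the premises. Hence it satisfies the conclusion. Let $\lambda\to0$. ∎

We assume from now on that this replacement has been made. In particular, a measure that respects $\mathcal R$ respects every rule of the derivation.

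A rule $A\xrightarrow{x_1,x_2}B$ divides $\Omega^-$ into three *blocks*, given by $AB$, $A\overline B$ and $\overline A$. The two blocks that do not contain $o$ are its *proper blocks*. They may be empty. The rule is

- *degenerate* if the block of $AB$ or of $A\overline B$ is empty;
- *regular* if it is not degenerate and both proper blocks are states;
- *irregular* otherwise.

A non-degenerate rule has *slack* $\eta$ if $x_1\le p(B|A)-\eta$ and $x_2\ge p(B|A)+\eta$.

**Lemma 3.8 (Irregular rules)**
*There is $\eta_0>0$, depending only on $\mathcal R$, such that every irregular rule of the derivation has slack $\eta_0$.*

**Proof.** Some proper block violates one of the equations [1]–[4]. Write that equation as $\sum_{\omega\neq o}u(\omega)v(\omega)=0$, with coefficients in $\{0,\pm1\}$. Define $u(o)$ so that the signed measure $u$ has total mass 0. Then $u(z)=0$, $u(X)=0$ for each given set $X$, and $|u(S)|\le N$ for all $S$. So for small $\lambda>0$, both $p+\lambda u$ and $p-\lambda u$ are nonnegative and respect $\mathcal R$. Hence they respect the rule.

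The integers $u(A)$ and $u(AB)$ are not both zero, since otherwise $u$ would vanish on all three blocks. By (W1),
$$u(AB)\,p(A)-u(A)\,p(AB)\ne0.$$
Thus the two measures give conditional probabilities strictly on opposite sides of $p(B|A)$. The choice of $u$ and $\lambda$ depends only on the blocks, for which there are finitely many possibilities. ∎

**Lemma 3.9 (Regular rules)**
*There is $\eta>0$, depending only on $\mathcal R$, such that for all $t$, every regular rule of depth at most $t$ with a proper block outside $\mathcal G_t$ has slack $\eta$.*

**Proof.** Let $\delta_\omega$ be the unit mass at $\omega$. For $\alpha,\beta\in\Omega^-$, put $p_{\alpha\beta}=p+\theta(\delta_\alpha-\delta_\beta)$. Fix $\theta>0$ so small that all these measures have support $\Omega^-$, and that their conditional probabilities differ from those of $p$ by less than $\eta_0$. Then each $p_{\alpha\beta}$ respects the irregular rules of the derivation. It also respects the degenerate ones, because $p$ does and the supports agree.

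*Claim.* A regular rule of depth at most $t$ is respected by $p_{\alpha\beta}$ whenever neither $\alpha$ nor $\beta$ lies in a proper block that belongs to $\mathcal G_t$.

The regular rules of $\mathcal R$ are those in (R2). For them the hypothesis gives $\alpha,\beta\notin X$, so the claim holds for every $t$.

Now let the claim hold for $t$. Consider a regular conclusion whose premises have depth at most $t$, and let $\alpha,\beta$ satisfy the hypothesis for $t+1$. The regular premises have at most $2k$ proper blocks in $\mathcal G_t$. We find a world $\alpha'$ outside all of them that lies in the same block of the conclusion as $\alpha$.

- If that block contains $o$, take $\alpha'=o$.
- Otherwise the block is a state outside $\mathcal G_{t+1}$. It contains some $K_r(a)$ with $a\notin\Gamma_{t+1}$ and $(r,a)\ne(0,\tau)$. No member of $\mathcal G_t$ contains $K_r(a)$, so Lemma 3.6 supplies $\alpha'$.

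Choose $\beta'$ in the same way. Then $p_{\alpha'\beta'}$ respects all premises, and hence the conclusion. It gives the three blocks of the conclusion the same masses as $p_{\alpha\beta}$ does. This proves the claim.

Finally, take $\alpha$ in a proper block outside $\mathcal G_t$. Such a block is nonempty. Both $p_{\alpha o}$ and $p_{o\alpha}$ respect the rule. They move mass in opposite directions between two different blocks. As the rule is not degenerate, they change $p(B|A)$ strictly, in opposite directions. Only finitely many amounts of change can occur, and we let $\eta$ be the least. ∎

**Proof of Theorem 3.2(c).**
Let $\tau\notin\Gamma_{t+1}$. A rule $T\xrightarrow{x_1,x_2}Y$ is regular, and its proper block $H_1(\tau)$ is outside $\mathcal G_t$. So Lemma 3.9 gives the second assertion.

For the first assertion, call a rule *tame* if it is regular and both proper blocks are in $\mathcal G_t$. A token $\alpha\in K_0(\tau)$ *fits* a tame rule if each proper block containing $\alpha$ contains all of $K_0(\tau)$. Every $\alpha\in K_0(\tau)$ fits every rule that is not tame. Put
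$$\mu_{\alpha,\varepsilon}=p+\varepsilon(\delta_z-\delta_\alpha).$$

*Claim.* If $\alpha$ fits a rule of depth at most $t$, then $\mu_{\alpha,\varepsilon}$ respects the rule for all sufficiently small $\varepsilon>0$.

We use induction along the derivation. Every measure on $\Omega$ respects (R1) and (R3). The rule (R2) for a given set $X$ is tame, and for a fitting $\alpha$,
$$\alpha\in X\iff K_0(\tau)\subseteq X\iff X=X^*\iff z\in X.$$
So the mass of $X$ is unchanged.

Now consider an inference, and let $\alpha$ fit its conclusion. By Lemma 3.6, some $\alpha'\in K_0(\tau)$ fits the conclusion and all premises at once. By induction and Lemma 3.7, $\mu_{\alpha',\varepsilon}$ respects the conclusion for small $\varepsilon$. It remains to pass from $\alpha'$ to $\alpha$.

*Case 1: The conclusion is tame.* If a proper block contains $K_0(\tau)$, both tokens lie in it. Otherwise both lie in the block of $o$. So the two measures give the same masses to $A$ and to $AB$.

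*Case 2: The conclusion is degenerate.* If $A$ misses $\Omega^-$, the masses of $A$ and $AB$ do not depend on the token. Otherwise exactly one of the first two blocks is empty. By symmetry between $B$ and $\overline B$, let it be that of $AB$.

- If $z\notin AB$, the conditional probability is 0 for every token.
- If $z\in AB$, it is positive and tends to 0 with $\varepsilon$. The rule is then respected for small $\varepsilon$ iff $x_1=0<x_2$, whichever token is used.

*Case 3: The conclusion is neither.* It has positive slack by Lemma 3.8 or 3.9, so every sufficiently small perturbation of $p$ respects it.

This proves the claim. A rule $E\xrightarrow{x_1,x_2}TZ$ is degenerate, so every token of $K_0(\tau)$ fits it. Since $\mu_{\alpha,\varepsilon}(E)=\mu_{\alpha,\varepsilon}(ETZ)=\varepsilon$, we get $x_2=1$. Soundness and (a) give $x_1=0$. ∎

The proof never needs to count premises from (R1), since every measure on $\Omega$ respects them. So (c) remains true if an inference may use any number of these in addition, just as taxonomic premises are free in [Luk 98].

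### 3.5 Consequences

**Theorem 3.10 (Static analysis)**
*Fix $k$ and any $k$-local calculus that contains the core, for instance DUCK with or without its chaining theorems. Given a consistent rule base without independences and conjunctive events $A,B$, each of the following questions is EXPTIME-hard:*

1. *Does the calculus derive the precise bounds for $P(B|A)$?*
2. *Do its derivable bounds come arbitrarily close to the precise ones?*
3. *Does it derive any interval other than $[0,1]$?*

*This holds on a class of instances whose precise bounds are computable in polynomial time.*

**Proof.** Use Theorem 3.2 with $A=E$ and $B=TZ$. If $\tau$ is generated, all three answers are yes. Otherwise all three are no. ∎

Since P $\ne$ EXPTIME, polynomial-time algorithms for these questions are excluded unconditionally. Questions 1 and 2 are also hard for the query $P(Y|T)$, whose antecedent is the common antecedent of (R1) and (R2).

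A compile-time analysis might see only the form of the rules. Suppose the numbers in (R2) are parameters, and we ask whether the calculus is precise for $P(Y|T)$ under all consistent parameter values. This is EXPTIME-hard as well. If $\tau$ is generated, the derivation for $Y$ in Section 3.3 works with any distribution on $\Omega$ in place of $p$. If not, $p$ is a counterexample.

For fixed-precision implementations, the hardness is best possible.

**Theorem 3.11 (Finite precision)**
*Let DUCK operate on the variables of its input, with all bounds rounded outward to multiples of $1/D$, where $D$ is given in binary. Derivability of a given rule is then EXPTIME-complete.*

**Proof.** With $n$ variables there are $2^{O(n)}D^2$ statements. Their closure under inferences with boundedly many premises can be computed in time polynomial in this number. For hardness, let $D$ be a common denominator of the values of $p$. The derivation in Theorem 3.2(b) then needs no rounding. Outward rounding is sound, so (c) applies. ∎

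**Example (Exponentially many rounds)**
Take $d\ge2$, the single operation $\varphi(a,b)=a+1 \bmod 2^d$, and $\tau=2^d-1$. Then $\Gamma_t=\{0,\dots,t\}$ for $t<2^d$. The rule base has size polynomial in $d$ and $k$, and DUCK derives $E\xrightarrow{0}TZ$. But every $k$-local calculus needs at least $2^d-2$ rounds to obtain any interval other than $[0,1]$ for this query.

**Example (Incompleteness for Boolean events)**
Take $d=1$, $\varphi=0$ and $\tau=1$. The rule base has size polynomial in $k$ and entails $E\xrightarrow{0}TZ$, yet no $k$-local calculus improves on $[0,1]$.

The example also covers the unconditional language of [HaFr 87]. Omit (R3), and read a statement $P(C)\in[x_1,x_2]$ as $T\xrightarrow{x_1,x_2}C$. Sound inferences remain sound, once any premise-free inference is given a premise from (R1) to ensure $P(T)>0$. The value $P(Y)=\rho$ is entailed, but every interval derivable with at most $k$ premises per step contains $[\rho-\eta,\rho+\eta]$. Hence no sound system with boundedly many premises is complete for that language, even in the sense of convergence.

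## 4 Summary and Outlook

Precise theorems for particular patterns, such as those of [TGK 92], make a local calculus stronger. We have shown what such improvements cannot achieve while the number of premises stays bounded. The calculus remains incomplete, it can need exponentially many rounds where it succeeds, and deciding whether it succeeds on a query is EXPTIME-hard. All of this occurs on rule bases for which linear programming takes polynomial time. An efficient static analysis must therefore be conservative, or be restricted to special rule bases.

Three questions remain open. Our probabilities have polynomially many bits, and we do not know whether a fixed finite set of values suffices. The full gap between $[0,0]$ and $[0,1]$ uses an antecedent whose probability may be arbitrarily small, while for $P(Y|T)$ we prove only a positive gap that depends on the rule base; a constant gap for such a query would be stronger. Finally, Theorem 3.11 assumes rounding, and we have no matching upper bound for DUCK with exact arithmetic.
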